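# ESSENTIALLY BOUNDED SOLUTIONS TO PROBLEMS OF STOCHASTIC LINEAR-QUADRATIC CONTROL WITH HARD STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system with constant matrices and bounded random inputs is to be steered so that $\ell$ linear inequalities on an output hold at all times with probability one. The cost is a convex quadratic form, positive definite in the control, plus random convex terms that are uniformly Lipschitzian. The output is assumed to have a single relative degree $k$. Some bounded control is assumed to be feasible with uniformly positive slacks whose first $k$ derivatives are uniformly bounded. It is proved that the optimal control is then essentially bounded, jointly in time and chance, by a constant times $\ell^2$. The constant is the same for all probability spaces and filtrations, and the constraints need not be independent. Examples show that boundedness can fail for a nonpolyhedral convex constraint set, for a terminal constraint, for rough slacks, and for unequal relative degrees.

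## 1. Introduction

Rockafellar [1] showed that in the piecewise linear-quadratic control problems of [2], optimal controls are essentially bounded when a coercivity condition holds and all constraints on states are replaced by finite penalties. His aim was to justify working in $\mathcal L^\infty$. Under uncertainty the same justification is needed more. The duality theory of Rockafellar and Wets for multistage stochastic programs [3] is set among essentially bounded strategies, whereas general existence theorems produce solutions in larger spaces [4].

We treat this question in continuous time, with state constraints enforced exactly. In a deterministic problem, strict feasibility bounds the mass of the multiplier, and this bounds the control. In a stochastic problem it bounds only the *expected* mass. The controller may then accept a very large correction on a sufficiently unlikely scenario. Nor can one rely on a bounded correction being available from every feasible state: a particle approaching a wall with speed $v$ from distance $d$ needs a deceleration of at least $v^2/2d$.

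Our main result, Theorem 4.1, says that such corrections do not occur. It concerns finitely many inequalities on an output that the control reaches, in every direction, after the same number $k$ of integrations. If a bounded control is strictly feasible with regular slacks, the optimal control is bounded, however information arrives and however small the scenario probabilities are. The order $k$ is arbitrary, and nothing is assumed about the contact sets.

Polyhedrality has a role here that it lacks in the deterministic case. For $k=2$ the bound must grow with the number of inequalities, and boundedness can fail for a general convex set in the plane (Example 5.1). Theorem 4.2 gives the estimates that survive for general convex sets. Unlike [1], we require constant matrices and a positive definite control cost, allow no hard constraints on the control, and assert nothing about dual solutions.

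The closest earlier work is the following. Duality for stochastic control is developed by Bismut [5] and, for piecewise linear-quadratic problems in discrete time, by Rockafellar and Wets [6]. Hager [7] and Bonnans [8] prove Lipschitz continuity of deterministic optimal controls under independent state constraints. For diffusions confined to a domain, the optimal feedback is singular at the boundary [9]; see also [10]. Stochastic terminal constraints are studied in [11]. We know of no earlier essential bound under almost sure state constraints of higher order and a general filtration.

The proof compares the optimal control with deterministic plans that are continually recomputed. Two of its devices are borrowed. Testing a higher-order equation with a singular weight times the solution is Maz'ya's method of weighted positivity [12]. Testing with the velocity underlies the constancy of the Hamiltonian, which Clarke and Vinter [13] used to prove Lipschitz regularity.

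## 2. Constrained and Penalized Problems

Fix $T>0$ and a probability space with a complete, right-continuous filtration $(\mathcal F_t)$. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. Processes $t\mapsto\mathbb E_tZ_t$ are taken in progressively measurable versions. The space $\mathcal L^p$ consists of the progressively measurable processes in $L^p(dt\times\mathbb P)$. The symbol $\|\cdot\|$ denotes the norm of $L^2(0,T)$, so that $\|u\|$ is a random variable. The problem is:

$$
(\mathcal P)\qquad
\begin{aligned}
&\text{over all } u\in\mathcal L^2 \text{ such that the solution of } \dot x_t=Ax_t+Bu_t+b_t \text{ from } x_0\\
&\text{almost surely satisfies } c_i\cdot Hx_t\le q_{i,t} \text{ for all } t\in[0,T],\ i=1,\dots,\ell, \text{ minimize}\\
&\mathbb E\Big[\int_0^T\big[\tfrac12u_t\cdot Pu_t+\tfrac12x_t\cdot Rx_t+\varphi_t(x_t,u_t)\big]dt+\tfrac12x_T\cdot R_ex_T+\varphi_e(x_T)\Big].
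\end{aligned}
$$

The matrices and the vectors $x_0,c_i$ are constant and deterministic, with $|c_i|\le1$. The matrices $P,R,R_e$ are symmetric, $P$ is positive definite, and $R,R_e$ are positive semidefinite. We allow $1\le\ell\le\infty$, so any closed convex set of outputs can be described.

The processes $b$ and $q_i$ are progressively measurable. A constant $K\ge1$ bounds $|x_0|$ and $|b_t|$. The random functions $\varphi_t,\varphi_e$ are jointly measurable, vanish at the origin, and are convex and Lipschitzian with modulus $K$. Up to additive constants, they can thus include bounded linear terms and those penalty terms of [1] that have bounded data and bounded multiplier sets.

**Definition 2.1.** The output $Hx$ has *order* $k\ge1$ if $HA^jB=0$ for $0\le j<k-1$ and $HA^{k-1}B$ has full row rank. The *strict feasibility condition* then holds if there is a control $\hat u$ with $|\hat u_t|\le K$ whose slacks $\sigma_{i,t}=q_{i,t}-c_i\cdot H\hat x_t$ almost surely belong to $W^{k,\infty}(0,T)$ and satisfy

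$$
\sigma_i\ge 1/K,\qquad |\sigma_i^{(j)}|\le K\quad(1\le j\le k).\tag{2.1}
$$

For instance, suppose the $q_i$ are constants, $Hx_0$ satisfies the inequalities with a common positive margin, and $b_t$ lies in the range of $B$. Then the condition holds for large $K$, because a bounded control can cancel $b$ and make the output follow a smooth path near $Hx_0$.

Both properties in Definition 2.1 are assumed through Section 4. By strong convexity, $(\mathcal P)$ has a unique solution $\bar u$. The letter $C$ denotes positive constants that depend only on $A,B,H,P,R,R_e,T,K$. In particular they never depend on $\ell$.

We first take the $k$th derivative of the output as the control. For a function $w$, let $y$ denote the solution of $y^{(k)}=w$ with zero initial values.

**Proposition 2.2.** *There are vectors, again called $c_i$, with $|c_i|\le C$, a process $f\in\mathcal L^\infty$ with $|f_t|\le C$, and a deterministic self-adjoint operator $L$ on $L^2(0,T)$ satisfying*

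$$
\|Lw\|_{H^1}\le C\|w\|,\qquad J(w):=\tfrac12\int_0^T(w+Lw)\cdot w\,dt\ge\|w\|^2/C,\tag{2.2}
$$

*such that the solution $\bar w\in\mathcal L^2$ of*

$$
(\mathcal P_0)\qquad\text{minimize } F(w)=\mathbb E\Big[J(w)-\int_0^Tf\cdot w\,dt\Big]\text{ subject to } c_i\cdot y_t\le\sigma_{i,t}\text{ for all } i,t
$$

*satisfies $|\bar u_t|\le C(1+|\bar w_t|+\|\bar w\|)$ a.e.*

*Proof.* Complete $D=HA^{k-1}B$ to an invertible matrix by adding rows. For each new row adjoin a chain of $k$ integrators driven by that row applied to $u$, and include its end in the output. The new states enter neither cost nor constraints. After a linear change of output we have $D=P^{1/2}$.

Write $u=\hat u+u'$, $x=\hat x+x'$ and $y=Hx'$. Then

$$
w=y^{(k)}=Du'+HA^kx',\qquad \dot x'=(A-BD^{-1}HA^k)x'+BD^{-1}w,\qquad x'_0=0.
$$

Hence $u'\leftrightarrow w$ is an isomorphism of every $L^p(0,T)$, causal in both directions. The part of the cost that is quadratic in $w$ is

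$$
J(w)=\tfrac12\int_0^T\big(|w-HA^kx'|^2+x'\cdot Rx'\big)dt+\tfrac12x'_T\cdot R_ex'_T .
$$

Its gradient is $w$ plus a linear function of $x'$ and an adjoint state, which gives (2.2).

The rest of the expected cost is convex in $w$ and Lipschitzian with modulus $C$ for the norm of $\mathcal L^1$. Its subgradients in $\mathcal L^2$ are therefore bounded by $C$. By the sum rule, it can be replaced by a suitable subgradient $-f$ at the solution without changing the solution. $\square$

Suppose now that $\ell<\infty$. We approximate the constraints by the penalty functions of [2],

$$
\rho(h)=\sup_{v\in V}\Big\{h\cdot v-\frac{|v|^2}{2n}\Big\},\qquad h\in\mathbb R^\ell,
$$

where $n\ge2$ and $V$ is either the *box* $[0,n]^\ell$ or the *simplex* $\{v\ge0:\sum v_i\le n\}$. In both cases $\rho$ is convex, nonnegative and nondecreasing, and it vanishes for $h\le0$. Its gradient is the projection of $nh$ on $V$, and the $i$th component of the gradient is positive only if $h_i>0$. For the box,

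$$
\rho(h)=\sum_i\psi(h_i),\qquad\psi(0)=0,\qquad \psi'(r)=n\min(r_+,1).\tag{2.3}
$$

Put $h_{i,t}=c_i\cdot y_t-\sigma_{i,t}$, and let $w_{[n]}$ minimize $F(w)+\mathbb E\int\rho(h_t)dt$ over $\mathcal L^2$.

**Proposition 2.3.** *As $n\to\infty$, $w_{[n]}\to\bar w$ in $\mathcal L^2$, and the expected penalty at $w_{[n]}$ tends to zero.*

*Proof.* The penalties increase to the indicator of $\{h\le0\}$. The optimal values increase and do not exceed $F(\bar w)$, so strong convexity makes $(w_{[n]})$ a Cauchy sequence. Its limit is feasible, since the expected penalties stay bounded. Both claims now follow from $F(w_{[n]})+\mathbb E\int\rho\le F(\bar w)$. $\square$

Fix $n$ and write $w=w_{[n]}$. The constants $C$ will not depend on $n$. Define

$$
\begin{gathered}
v_t=\nabla\rho(h_t),\qquad \nu_t=\sum_iv_{i,t},\qquad\mu_t=\sum_iv_{i,t}c_i,\\
S_t=\int_t^T\frac{(\tau-t)^{k-1}}{(k-1)!}\,\mu_\tau\,d\tau,\qquad Z=Lw+S,\qquad m_t=\int_t^T(\tau-t)^{k-1}\nu_\tau\,d\tau .
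\end{gathered}\tag{2.4}
$$

The optimality condition is

$$
w_t+\mathbb E_tZ_t=f_t\quad\text{a.e.}\tag{2.5}
$$

Since $v_i>0$ implies $c_i\cdot y>1/K$, and since $|\mu|\le C\nu$, we have

$$
\nu\le K\mu\cdot y,\qquad \int_t^T|\dot S|\,d\tau\le Cm_t.\tag{2.6}
$$

Let $\xi\in W^{k-1,1}(t,T)$, with derivatives of order less than $k-1$ vanishing at $t$. Fubini's theorem and an integration by parts give

$$
\int_t^T\mu\cdot\xi=-\int_t^T\dot S\cdot\xi^{(k-1)}=S_t\cdot\xi^{(k-1)}_t+\int_t^TS\cdot\xi^{(k)},\tag{2.7}
$$

where the second equality requires $\xi\in H^k$.

## 3. Comparison with Deterministic Plans

When a time $t$ is fixed, $\theta=\tau-t$ denotes the time elapsed since then. The *forecast* $\sigma^t$ equals $\sigma$ on $[0,t]$ and is continued in $W^{k,\infty}$ with the $k$th derivative of each component equal to $K$. Thus $\sigma^T=\sigma$. By Taylor's formula, for $t\le t'$ and $\tau\ge t$,

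$$
0\le\sigma^t_{i,\tau}-\sigma^{t'}_{i,\tau}\le2K\theta^{k-1}\min(\theta,t'-t).\tag{3.1}
$$

In each scenario, the *plan* $w^t$ is the minimizer of

$$
\Phi_t(\tilde w)=J(\tilde w)+\int_0^T\rho\big((c_i\cdot\tilde y_\tau-\sigma^t_{i,\tau})_i\big)\,d\tau
$$

among all $\tilde w\in L^2(0,T)$ that agree with $w$ on $[0,t]$. It depends continuously on this history and on $\sigma^t$, so it is $\mathcal F_t$-measurable.

Form $y^t,h^t,v^t,\nu^t,\mu^t,S^t,Z^t$ from $w^t$ and $\sigma^t$ as in (2.4). They too satisfy (2.6) and (2.7), with $m_t$ replaced by $m^t=\int_t^T\theta^{k-1}\nu^t$. Optimality of the plan means that

$$
w^t_\tau=-Z^t_\tau\quad\text{for }\tau>t.\tag{3.2}
$$

Put $W_t=1+\Phi_t(w^t)$, so that $\|w^t\|^2\le CW_t$. Note that $w^0=0$, $v^0=0$, $W_0=1$ and $w^T=w$.

**Lemma 3.1.** *Almost surely, $W$ is nondecreasing and absolutely continuous, and*

$$
\|w^{t'}-w^t\|^2\le C(W_{t'}-W_t)\quad(t\le t'),\qquad \dot W_t\le C\big(|w_t+Z^t_t|^2+m^t\big)\quad\text{a.e.}
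$$

*Proof.* The plan $w^{t'}$ is admissible at time $t$, and $\Phi_t\le\Phi_{t'}$ by (3.1). Strong convexity gives the first inequality.

Let $d$ equal $w-w^t=w+Z^t$ on $[t,t+\varepsilon]$ and zero elsewhere. Then $w^t+d$ is admissible at time $t+\varepsilon$. Expand $\Phi_{t+\varepsilon}(w^t+d)$ about $(w^t,\sigma^t)$. The terms linear in $d$ cancel by (3.2). The term linear in the change of forecast is at most $2K\varepsilon m^t$ by (3.1). Since $\nabla\rho$ has Lipschitz modulus $n$,

$$
W_{t+\varepsilon}-W_t\le C\|d\|^2+2K\varepsilon m^t+Cn\ell\,(\varepsilon\|d\|^2+\varepsilon^2).
$$

In a fixed scenario, $Z^t$ and $m^t$ are bounded uniformly in $t$, because $V$ is bounded and $W_t\le W_T<\infty$. So $W$ is absolutely continuous. Dividing by $\varepsilon$ at Lebesgue points of $w$ and $|w|^2$ gives the second inequality. $\square$

In particular, the plans are continuous in $t$, hence jointly measurable, and $\mathbb EW_t\le\mathbb EW_T<\infty$.

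**Lemma 3.2.** *Almost surely, for all $t$,*

$$
m^t\le C\big(|Z^t_t|\,W_t^{1/2}+W_t\big),\qquad\int_t^T\theta^k\nu^t\le CW_t.\tag{3.3}
$$

*For each $t$, almost surely,*

$$
\mathbb E_t\|w\|^2\le CW_t,\qquad\mathbb E_tm_t\le C\big(|\mathbb E_tZ_t|\,W_t^{1/2}+W_t\big).\tag{3.4}
$$

*Proof.* Apply (2.7) to the plan, with $\xi=\theta^{k-1}y^t$ and with $\xi=\theta^ky^t$. Using (2.6) and the relation $S^t=-w^t-Lw^t$ on $(t,T)$, we obtain (3.3).

Next let $\tilde y=\chi y^t$, where $\chi=1$ before $t$ and $\chi=(1+2K^2\theta^k)^{-1}$ afterward. Then $\tilde y\in H^k$, and $\tilde w=\tilde y^{(k)}$ satisfies $\|\tilde w\|\le C\|w^t\|$. By (2.1) and (3.1), $\chi\sigma^t\le\sigma$. Thus $\tilde h\le\chi h^t$, and so $\rho(\tilde h)\le\rho(h^t)$.

Switching from $w$ to $\tilde w$ at time $t$, on any event in $\mathcal F_t$, is allowed in the penalized problem. The conditional expected cost of $w$ is therefore at most that of $\tilde w$, which is at most $CW_t$. This gives the first inequality in (3.4).

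Finally use (2.6) and (2.7) with $\xi=\theta^{k-1}y$, and apply $\mathbb E_t$. Since $\xi$ is adapted, $S_\tau$ may be replaced in the last integral by $\mathbb E_\tau S_\tau=f_\tau-w_\tau-\mathbb E_\tau(Lw)_\tau$. That integral then contributes at most $CW_t$, and the boundary term gives the rest of (3.4). $\square$

The next estimate compares the stochastic and planned controls at the instant when the plan is made.

**Lemma 3.3.** *For each $t<T$, almost surely,*

$$
|\mathbb E_tZ_t-Z^t_t|^2\le C\big(W_t+\mathbb E_tm_t+m^t\big).
$$

*Proof.* Let $\Delta$ denote an actual quantity minus its planned counterpart, and put $g_\tau=\mathbb E_\tau\Delta Z_\tau$ for $\tau\ge t$. We must estimate $g_t$. By (2.5) and (3.2), $\Delta w=f-g$ on $(t,T)$. Hence $\mathbb E_t\int_t^T|g|^2\le CW_t$ by (3.4). Monotonicity of $\nabla\rho$ and (3.1) give

$$
\Delta\mu\cdot\Delta y\ge-\Delta v\cdot(\sigma^t-\sigma)\ge-2K\theta^k\nu.\tag{3.5}
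$$

Introduce the averaging operator

$$
(\mathcal Ag)_\tau=k\theta^{-k}\int_0^\theta r^{k-1}g_{t+r}\,dr .
$$

It is bounded on $L^\infty$ and, by Hardy's inequality, on $L^2$.

Take $\xi=\Delta y/\theta$. The derivatives of $\Delta y$ of order less than $k$ vanish at $t$, so $\xi^{(j)}=O(\theta^{k-j-3/2})$ for $j<k$. Leibniz's rule gives $\Delta w=\theta\xi^{(k)}+k\xi^{(k-1)}$. Multiplying by $\theta^{k-1}$ and integrating, we find

$$
k\xi^{(k-1)}=\mathcal A\Delta w=\mathcal Af-a,\qquad\text{where } a=\mathcal Ag.
$$

The first equality in (2.7), together with (3.5), now yields

$$
\int_t^T\Delta\dot S\cdot(a-\mathcal Af)=k\int_t^T\Delta\mu\cdot\Delta y/\theta\ge-Cm_t .
$$

Here $|\mathcal Af|\le C$, and $\int_t^T|\Delta\dot S|\le C(m_t+m^t)$ by (2.6). Since $\Delta Z=\Delta S+L\Delta w$, it follows from (2.2) that

$$
-\mathbb E_t\int_t^T\Delta\dot Z\cdot a\le C\big(W_t+\mathbb E_tm_t+m^t\big).\tag{3.6}
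$$

On the other hand $\theta\dot a=k(g-a)$, so $g\cdot\dot a\ge a\cdot\dot a$. The process $\dot a$ is adapted. For $t<s<T$ we therefore have

$$
\begin{aligned}
-\mathbb E_t\int_s^T\Delta\dot Z\cdot a
&=\mathbb E_t\Big[\Delta Z_s\cdot a_s-\Delta Z_T\cdot a_T+\int_s^Tg\cdot\dot a\Big]\\
&\ge\mathbb E_t\big[\Delta Z_s\cdot a_s-\tfrac12|a_s|^2-\tfrac12|\Delta Z_T|^2\big].
\end{aligned}
$$

As $s\downarrow t$, we have $\Delta Z_s\to\Delta Z_t$ in mean square. Right continuity of the filtration gives $g_s\to g_t$, and hence $a_s\to g_t$, in the same sense. The right side therefore tends to $\frac12|g_t|^2-\frac12\mathbb E_t|\Delta Z_T|^2$. Since $\Delta Z_T=(L\Delta w)_T$, the last expectation is at most $CW_t$. Comparison with (3.6) finishes the proof. $\square$

**Proposition 3.4.** *Almost surely $W_T\le C$. The number $\Lambda=1+\operatorname{ess\,sup}|w|$, with the supremum taken over time and chance, is finite. Almost surely,*

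$$
\|w^{t'}-w^t\|^2\le C\Lambda|t'-t|\quad\text{for all }t,t',\tag{3.7}
$$

$$
|w_t|+m^t\le C(1+|S^t_t|)\quad\text{for a.e. }t.\tag{3.8}
$$

*Proof.* Write $\gamma_t=\mathbb E_tZ_t-Z^t_t$. By (2.5), $|\mathbb E_tZ_t|\le|w_t|+C$ and $|Z^t_t|\le|w_t|+C+|\gamma_t|$. Insert Lemma 3.2 into Lemma 3.3 and absorb the term $|\gamma_t|W_t^{1/2}$ on the left. The result is

$$
|\gamma_t|^2+m^t\le C\big(|w_t|W_t^{1/2}+W_t\big)\quad\text{a.e.}\tag{3.9}
$$

Since $w_t+Z^t_t=f_t-\gamma_t$, Lemma 3.1 gives the same bound for $\dot W_t$. Also $\int_0^t|w|^2\le CW_t$. Hence

$$
W_t\le1+CW_t^{1/2}\Big(\int_0^tW\Big)^{1/2}+C\int_0^tW .
$$

Thus $W_t\le2+C\int_0^tW$, and Gronwall's inequality gives $W_T\le C$.

Now $|Lw|\le C$, and $S$ is bounded because $V$ is. So $\Lambda<\infty$ by (2.5). We have $\dot W\le C\Lambda$, which gives (3.7). Finally (3.9) implies $|w_t|\le|S^t_t|+C(1+|w_t|)^{1/2}$. This and (3.3) give (3.8). $\square$

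It remains to bound $\Lambda$ independently of $n$, and this can be done one scenario at a time. For $k\ge2$, a large multiplier in the near future of a plan would already have been present in a somewhat earlier plan, where its greater distance would give it greater weight. This leads to the following bound.

**Lemma 3.5.** *If $k\ge2$, then almost surely*

$$
\eta:=\sup_{0\le t\le T,\ r>0}\ r^{k-1}\int_{t+r}^\infty\nu^t_\tau\,d\tau\le C\Lambda^{1/2},
$$

*where $\nu^t$ is extended by zero beyond $T$.*

*Proof.* The number $\eta$ is finite because $V$ is bounded. Put $N(t,r)=r^{k-1}\int_{t+r}^{t+2r}\nu^t$. Summing a geometric series gives $\eta\le2\sup N$.

Since $k\ge2$ and $W\le C$, every $y^t$ is bounded by $C$ and Lipschitzian with modulus $C$. Moreover $y^t_t=y_t$. So there is $r_0\ge1/C$ such that, for $0\le\theta\le3r_0$, the inequality $v^t_{i,\tau}>0$ implies $c_i\cdot y_t\ge1/(2K)$. For $r>r_0$ we have $N(t,r)\le C$ by (3.3).

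Let $r\le r_0$. Fix a smooth function $\chi\ge0$, supported in $(\frac12,3)$ and equal to $1$ on $[1,2]$. Put $\xi_\tau=\chi(\theta/r)y_t$. Then

$$
N(t,r)\le Cr^{k-1}\int_t^T\mu^t\cdot\xi .
$$

Take $M\ge1$ and $s=\max(0,t-Mr)$. On $(t,T)$ we have $S^t-S^s=-(I+L)(w^t-w^s)$. Thus (2.7) and (3.7) give

$$
\int_t^T(\mu^t-\mu^s)\cdot\xi\le Cr^{1/2-k}\|w^t-w^s\|\le Cr^{1-k}(M\Lambda)^{1/2}.
$$

If $s=0$, then $\mu^s=0$. Otherwise $t=s+Mr$, and

$$
\int_t^T\mu^s\cdot\xi\le C\int_t^T\nu^s\le C\eta(Mr)^{1-k}.
$$

Altogether $\eta\le C(M\Lambda)^{1/2}+CM^{1-k}\eta$, with $C$ independent of $M$. Choose $M$ so that $CM^{1-k}\le\frac12$. $\square$

## 4. Boundedness of Optimal Controls

Let $(\mathcal P^\infty)$ be the problem $(\mathcal P)$ with controls restricted to $\mathcal L^\infty$.

**Theorem 4.1.** *Suppose that in $(\mathcal P)$ the output has order $k$ and the strict feasibility condition holds. There is a constant $\kappa$, depending only on $A,B,H,P,R,R_e,T,K$, such that for every finite $\ell$ the optimal control satisfies*

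$$
|\bar u_t(\omega)|\le\kappa\ell^2\quad\text{for almost all }(t,\omega).
$$

*If $k=1$, then $|\bar u_t(\omega)|\le\kappa$ a.e., even when $\ell=\infty$. In both cases the optimal trajectories have a common Lipschitz modulus, and*

$$
\min(\mathcal P^\infty)=\min(\mathcal P).
$$

*Proof.* Let $\ell<\infty$ and use the box penalty. Fix a scenario and a time $t$ for which the conclusions of Section 3 hold. We regard the quantities in the plan $w^t$ as functions of $\theta\in[0,T']$, where $T'=T-t$. Put $\lambda=1+|S^t_t|$. By (2.6), (3.2) and (3.8),

$$
\int_t^T|\dot S^t|\le C\lambda,\qquad|w^t|\le C\lambda\ \text{ on }(t,T).
$$

Let $z$ be $y^t$ minus its Taylor polynomial of degree $k-1$ at $t$. Taking $\xi=\dot z$ in (2.7) gives

$$
\int_t^T\mu^t\cdot\dot z=\int_t^T\dot S^t\cdot(S^t+Lw^t)\le-\tfrac12|S^t_t|^2+C\lambda .
$$

Write $h^t_i=\pi_i+\zeta_i$, where $\zeta_i=c_i\cdot z-K\theta^k/k!$ and $\pi_i$ is a polynomial of degree less than $k$. Since $\dot\zeta_i\le c_i\cdot\dot z$,

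$$
\tfrac12(\lambda-1)^2\le C\lambda-\sum_{i=1}^\ell\int_0^{T'}v^t_i\,\dot\zeta_i\,d\theta.\tag{4.1}
$$

*The case $k=1$.* Here $\dot\zeta_i=\dot h^t_i$, so the sum in (4.1) equals $\rho(h^t_T)-\rho(h_t)$. With (3.8) this yields $|w_t|^2\le C(1+\rho(h_t))$. By Proposition 2.3, $|\bar w_t|\le C$ a.e.

*The case $k\ge2$.* We claim that for each $i$,

$$
-\int_0^{T'}v^t_i\,\dot\zeta_i\,d\theta\le C\eta\lambda.\tag{4.2}
$$

Drop the indices $i$ and $t$. Then $h=\pi+\zeta$ and $v=\psi'(h)$, where for some $\lambda'=C\lambda$,

$$
\pi(\theta)=\sum_{j<k}p_j\theta^j,\qquad|\zeta|\le\lambda'\theta^k,\qquad|\dot\zeta|\le\lambda'\theta^{k-1}.
$$

Let $r\ge0$ be the least number such that $|p_j|\le\lambda'r^{k-j}$ for all $j<k$. If $r=0$, then $\pi=0$, and the left side of (4.2) equals $-\psi(h(T'))\le0$. So assume $r>0$.

If $2r\ge T'$, put $\beta=T'$. Otherwise the definition of $\eta$ provides $\beta\in[r,2r]$ with $v(\beta)\le\eta r^{-k}$. By convexity,

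$$
\psi(h(\beta))\le v(\beta)|h(\beta)|\le C\eta\lambda .
$$

For $\theta\ge r$ we have $|\dot\pi|\le C\lambda r\theta^{k-2}$. Summation over dyadic intervals gives $\int_r^{T'}\theta^{k-2}v\le C\eta/r$. Consequently

$$
-\int_\beta^{T'}v\dot\zeta=\psi(h(\beta))-\psi(h(T'))+\int_\beta^{T'}v\dot\pi\le C\eta\lambda .
$$

In either case $\beta\le2r$, and (4.2) will follow from

$$
\int_0^\beta\theta^{k-1}v\,d\theta\le C\eta.\tag{4.3}
$$

Divide $(0,\beta]$ into the intervals $[\beta/2,\beta]$, $[\beta/4,\beta/2]$, and so on. Each contributes at most $C\eta$ to (4.3). Say that an interval is *of type $j$*, for $j<k$, if throughout it

$$
|p_j|\theta^j\ge2\Big(\lambda'\theta^k+\sum_{j'\ne j}|p_{j'}|\theta^{j'}\Big).
$$

All but at most $C$ of the intervals have a type. Indeed, two nonzero monomials of different degrees can be within a factor $2k$ of each other on only boundedly many intervals. On each remaining interval, one of the $k+1$ monomials is at least twice the sum of the others. For $\theta\le r$ this monomial is not $\lambda'\theta^k$, by the choice of $r$.

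On an interval of type $j$, the value of $h$ lies between $\frac12p_j\theta^j$ and $\frac32p_j\theta^j$. If $p_j<0$, then $v=0$ there. If $p_j>0$, let $[\alpha,2\alpha]$ be the largest interval of type $j$. For $\theta'$ in it and $\theta$ in any other interval of that type, $h(\theta)\le3h(\theta')$. By (2.3), $v(\theta)\le3v(\theta')$, and averaging over $\theta'$ gives $v(\theta)\le3\eta\alpha^{-k}$. These other intervals lie in $(0,\alpha]$, so together they contribute at most $3\eta$. This proves (4.3) and hence (4.2).

From (4.1) we now get $\lambda\le C(1+\ell\eta)$. By (3.8) and Lemma 3.5,

$$
\Lambda\le C\ell\Lambda^{1/2}.
$$

Since $\Lambda$ is finite, $\Lambda\le C\ell^2$. This bound does not depend on $n$, so it passes to $\bar w$ by Proposition 2.3.

If $\ell=\infty$, keep $f$ fixed and retain only the first $\ell'$ constraints of $(\mathcal P_0)$. As $\ell'\to\infty$, the solutions converge to $\bar w$ in $\mathcal L^2$, by the argument of Proposition 2.3. The bound for $k=1$ is therefore preserved. In all cases Proposition 2.2 transfers the bound to $\bar u$. $\square$

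For $k\ge2$ the number of constraints entered only when (4.2) was summed. Without that step one still obtains the following.

**Theorem 4.2.** *Suppose that in $(\mathcal P)$ the output has order $k$ and the strict feasibility condition holds, with $\ell$ finite or infinite. There is a constant $\kappa$, depending only on $A,B,H,P,R,R_e,T,K$, such that*

$$
\int_0^T|\bar u_t|^2dt\le\kappa\quad\text{almost surely},\qquad\mathbb E\int_0^T\exp\big(|\bar u_t|^{1/2}/\kappa\big)\,dt\le\kappa .
$$

*Proof.* By Theorem 4.1 we may assume $k\ge2$. By the last paragraph of its proof and Fatou's lemma, it suffices to treat $\bar w$ with $\ell<\infty$. The first bound follows from Propositions 3.4 and 2.3.

For the second, use the simplex penalty, so that $\nu^t\le n$. Split the integral defining $m^t$ at $\theta=1/n$, and divide the rest into dyadic intervals. This gives

$$
|S^t_t|\le Cm^t\le C(1+\eta\log n).
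$$

By (3.8) and Lemma 3.5, $\Lambda\le C\log^2n$.

We have $\int\psi(h_i)\le\int\rho(h)\le W_T\le C$ for each $i$. The function $h_i$ is initially negative and has Lipschitz modulus $C$. If it reaches a level $\alpha\in(0,1]$, then $\int\psi(h_i)\ge n\alpha^3/C$. Hence, for $n\ge C$, we have $h_i\le\varepsilon_n:=Cn^{-1/3}$ everywhere.

By (2.1), $w_{[n]}/(1+K\varepsilon_n)$ is feasible in $(\mathcal P_0)$. Strong convexity of the penalized problem now gives

$$
\mathbb E\|\bar w-w_{[n]}\|^2\le C\big(F(\bar w)-F(w_{[n]})\big)\le C\varepsilon_n .
$$

The set where $|\bar w|>C\log^2n+1$ therefore has $dt\times\mathbb P$ measure at most $Cn^{-1/3}$, for all $n\ge C$. This implies the second bound. $\square$

## 5. Counterexamples

In each example the cost is $\mathbb E\int(\frac12|u|^2-f\cdot u)\,dt$, and the time interval is shifted as convenient. We use one sufficient condition for optimality. Let $u\in\mathcal L^2$ be feasible, and let $G$ be a square-integrable process, not necessarily adapted, such that

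$$
\int G\cdot(\tilde u-u)\,dt\ge0\quad\text{almost surely, for every feasible }\tilde u.\tag{5.1}
$$

Then $u$ is optimal for $f_t=u_t-\mathbb E_tG_t$. It is therefore enough to make this $f$ bounded while $u$ is unbounded.

In the first three examples $r_j=2^{-j}$, and $N\ge1$ is a random integer with $\mathbb P(N\ge j)=8^{1-j}$. Saying that $N$ is *revealed at time $-r_N$* means that the filtration is generated by observing whether that time has arrived.

**Example 5.1** (infinitely many constraints). Consider $\ddot y=u\in\mathbb R^2$ on $[-1,1]$. Define $\Gamma$ by $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''(t)=\log(1/|t|)$. Impose the constraints

$$
y_2\ge\Gamma(r_j)+\Gamma'(r_j)(y_1-r_j),\qquad j=1,2,\dots,
$$

and start with the position and velocity of the curve $(t,\Gamma(t))$. All initial slacks are at least $\Gamma(-1)=3/4$, so strict feasibility holds.

Let $N$ be revealed at time $-r_N$. Let $y$ follow the curve, except that on $[-r_N,r_N]$ its second component is the even parabola tangent to $\Gamma$ at $\pm r_N$. This parabola has second derivative $1+N\log2$. It lies above $\Gamma$, because the difference has derivative $t\log(|t|/r_N)$. Thus $y$ is feasible, and the $j$th constraint is active at time $r_j$ for each $j\le N$. Hence (5.1) holds for

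$$
G_t=\log2\ \sum_{j\le N}(1-t/r_j)_+\,\big(-\Gamma'(r_j),\,1\big).
$$

For $t\ge-r_N$ the value of $N$ is known, and

$$
G_t=\big(0,-\log\max(t,r_N)\big)+O(1)=u_t+O(1).
$$

For $t<-r_N$ we have $G_t=(0,N\log2)+O(1+|t|2^N)$. Given that $r_N<|t|$, the mean of $N\log2$ is $\log(1/|t|)+O(1)$, and the mean of $|t|2^N$ is $O(1)$. So again $\mathbb E_tG_t=u_t+O(1)$. Thus $f$ is bounded and the optimal control is not.

Now keep only the first $\ell$ constraints, and replace $N$ by $\min(N,\ell)$. The data stay bounded uniformly in $\ell$, while $\operatorname{ess\,sup}|u|\ge\ell\log2$. For $k=2$, therefore, the best bound in Theorem 4.1 grows at least linearly and at most quadratically in $\ell$. We have not determined its exact order.

**Example 5.2** (a terminal constraint). Consider $\dot y=u\in\mathbb R$ on $[-1,0]$ with $y_{-1}=y_0=0$. The zero control is feasible. Let $N$ be revealed at time $-r_N$, and take

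$$
y_t=-t\log\max(|t|,r_N),\qquad G_t=N\log2 .
$$

Then (5.1) holds with equality. Before time $-r_N$ we have $u_t=\log(1/|t|)-1=\mathbb E_tG_t+O(1)$. Afterward $u_t=G_t$. So $f$ is bounded and $u$ is not.

**Example 5.3** (rough slacks). Consider $\dot y=u$ on $[0,2]$ with $y_0=0$ and $y_t\le q_t$, and let $N$ be revealed at time $1$. Let $q$ equal $1$ until time $1$, fall linearly to $\frac12$ at time $1+r_N$, and then stay constant. The zero control satisfies (2.1) except for the uniform bound on the derivative.

Take $y_t=\min(t,q_t)$. Let $G=-2^{N-1}$ on $[0,1+r_N]$ and $G=0$ afterward. Then (5.1) holds. The process $f$ is constant before time $1$ and zero afterward, but $u=-2^{N-1}$ on $(1,1+r_N)$.

**Example 5.4** (unequal orders). On $[-1,1]$ consider

$$
y^{(3)}=u_0,\qquad z_i^{(4)}=u_i,\qquad z_i+e_iy\ge0\qquad(i=1,2,3),
$$

where $(e_1,e_2,e_3)=(1,-1,1)$. The initial values are those of the functions $y=0$ and $z_i=t^2$. A smooth strictly feasible path exists. For the output $(y,z)$ we have $HB=HAB=0$, but $HA^2B$ has rank one.

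Fix an integer $p\ge1$ and a small $\varepsilon>0$, and now put $r_j=2^{-j}\varepsilon^{0.7}$. Let $N\in\{0,\dots,p\}$ be revealed at time $-r_N$, with $\mathbb P(N\ge j)=2^{-j}\varepsilon^3$ for $1\le j\le p$. Given points $t_i$ within $\varepsilon/3$ of $i\varepsilon$, put

$$
\lambda_i=\frac{2N}{\prod_{i'\ne i}|t_i-t_{i'}|},\qquad G_0=\tfrac12\sum_ie_i\lambda_i(t_i-t)_+^2,\qquad G_i=\tfrac16\lambda_i(t_i-t)_+^3 .
$$

Here $G_0$ is $N$ times a second divided difference of $(\cdot-t)_+^2$. It lies in $[0,N]$, equals $N$ for $t\le t_1$, and vanishes for $t\ge t_3$.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[-\frac12,\infty)$. Define a $C^2$ function $y$ by

$$
y=\tfrac16t^3\sum_{0\le j<N}\chi(t/r_j)\quad(t\le0),\qquad y^{(3)}=G_0\quad(t\ge0).
$$

For fixed $p$ we have $y(t_i)=O(\varepsilon^3)$ and $\dot y(t_i)=O(\varepsilon^2)$. For small $\varepsilon$, Brouwer's theorem therefore lets us choose the $t_i$, depending on $N$, so that $2(t_i-i\varepsilon)+e_i\dot y(t_i)=0$. Set

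$$
z_i=t^2+\chi(t)(i^2\varepsilon^2-2i\varepsilon t)+\delta_i\chi(t/r_N),\qquad\delta_i=-(t_i-i\varepsilon)^2-e_iy(t_i)=O(\varepsilon^3).
$$

These paths are adapted. The function $z_i+e_iy$ has a double zero at $t_i$, and its second derivative tends uniformly to $2$ as $\varepsilon\to0$. For small $\varepsilon$ it is thus nonnegative, and (5.1) holds.

As $\varepsilon\to0$, we have $u_i=O(\varepsilon^{0.2})$ for $i\ge1$. Also $G_i=O(\varepsilon^{0.1})$ for $t\ge-r_0$, while $\mathbb E_tG_i=O(\varepsilon)$ for $t<-r_0$. Hence $|f_i|\le1$ for small $\varepsilon$.

For $t>0$ we have $f_0=0$. For $t<0$, both $u_0$ and $\mathbb E_tG_0=\mathbb E_tN$ differ by at most an absolute constant from the number of indices $j<N$ with $t\ge-r_j$. So $f$ is bounded independently of $p$, while $\operatorname{ess\,sup}|u|\ge p$.

Finally, let $p$ be drawn at random at the initial time, with positive probabilities decreasing so fast that $u$ and $G$ are square integrable. This gives a single problem with bounded data, three fixed constraints, and an unbounded optimal control.
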